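# On the Approximability of Allocations with Switch Items and an Improved Lower Bound for GAP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *generalized assignment problem* (GAP), indivisible items are packed into bins of limited capacity so as to maximize profit. Sizes and profits may depend on the bin. The hardness proofs of Chakrabarty and Goel for GAP and for *maximum budgeted allocation* (MBA) rest on *switch items*, each of which exhausts any bin or budget that accepts it. We ask how much difficulty such items can create, and prove the following.

- Assuming the Unique Games Conjecture, it is NP-hard to approximate GAP to any factor better than $5/6$. The earlier bounds were $10/11$ [CG10] and, under the same conjecture, $129/145\simeq 0.890$ [Vis26].
- Our hard instances are *roomy*: the non-switch items accepted by a bin fit into it together. For roomy instances we give a matching randomized $(5/6-\epsilon)$-approximation. The configuration LP cannot certify this factor.
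- When every non-switch item uses at most a fraction $\sigma$ of any budget or bin, the integrality gap of the configuration LP tends, as $\sigma\to0$, to exactly $2\sqrt2-2$ for MBA and $4/5$ for GAP. On unrestricted instances both gaps remain open.

The lower bound comes from letting each switch item move along one edge of a long code. The matching algorithm uses a semidefinite program to decide which switch items to discard.

## 1 Introduction

Many allocation problems are easy at two extremes. If every item fills a bin, the problem is bipartite matching. If every item is tiny, a linear program solves it almost exactly. Chakrabarty and Goel [CG10] showed that a mixture of the two kinds is hard to approximate: the large items decide which bins stay available, and so encode a truth assignment. This paper determines how hard that mixture is for a class of GAP instances containing theirs, and how well the configuration LP describes it.

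### 1.1 GAP and switch instances

**Definition 1** *An instance of GAP has a set $A$ of bins and a set $Q$ of items. Bin $i$ has capacity $B_i$. In bin $i$, item $j$ has size $s_{ij}>0$ and profit $p_{ij}\ge0$. We say $i$ accepts $j$ if $p_{ij}>0$ and $s_{ij}\le B_i$. The goal is to place items in bins that accept them, respecting capacities, so as to maximize total profit.*

**Definition 2** *A switch instance comes with a set $L\subseteq Q$ of switch items, such that $s_{ij}=B_i$ whenever $i$ accepts $j\in L$. The other items are called small. The instance has granularity $\sigma$ if $s_{ij}\le\sigma B_i$ whenever $i$ accepts a small item $j$. It is roomy if, for each bin $i$, the small items accepted by $i$ have total size at most $B_i$.*

Profits are unrestricted in this definition. The GAP instances built in [CG10] are roomy switch instances. We call a bin *free* if it holds no switch item.

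**Previous and Related Work:** The rounding of Shmoys and Tardos [ST93] yields a $1/2$-approximation for GAP [CK05]. Fleischer et al. [FGMS06] obtained $1-1/e-\epsilon$ from the configuration LP. Feige and Vondrák [FV06] exceeded $1-1/e$ by a very small constant, and gave an instance with integrality gap $4/5$. Chakrabarty and Goel [CG10] proved NP-hardness beyond $10/11$. The work closest to our lower bound is that of Viswanathan [Vis26], who obtained $129/145$ under the Unique Games Conjecture (UGC). That reduction indexes bins by points of a long code and uses large items to control the mean of the encoded function.

**Our results:** In Section 4 we show that, under the UGC, GAP is hard to approximate beyond $5/6$, already on roomy instances. Like [Vis26], we use long codes. The new ingredient is that each switch item is confined to a Hamming ball of radius one. This controls the density of the encoded function locally, unless there is an influential coordinate.

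In Section 3 we give a $(5/6-\epsilon)$-approximation for roomy instances. So, under the UGC, $5/6$ is the approximation threshold of this class.

### 1.2 Relation to budgeted allocation

In MBA, agent $i$ has budget $B_i$, bids $b_{ij}\le B_i$ on item $j$, and pays $\min(B_i,\sum_{j\in C}b_{ij})$ for a set $C$. The goal is to maximize total payment. Definition 2 applies with $s_{ij}=p_{ij}=b_{ij}$.

A $3/4$-approximation is due to [CG10] and to Srinivasan [Sri08]. The paper [CG10] closes by asking for the integrality gap of the configuration LP, which it places between $3/4$ and $5/6$. Kalaitzis et al. [KMN⁺15] lowered the upper bound to $2\sqrt2-2\simeq0.828$. Kalaitzis [Kal16] raised the lower bound by a small constant.

In Section 2 we show that $2\sqrt2-2$ for MBA and $4/5$ for GAP are the exact gaps on switch instances of vanishing granularity. This answers the question of [CG10] for those instances only.

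### 1.3 The configuration LP and dependent rounding

A *configuration* of $i$ is a set $C$ of items accepted by $i$. In GAP it must also fit in the bin. Let $v_i(C)$ be its profit or payment. The configuration LP is

$$\max\Big\{\sum_{i,C}v_i(C)\lambda_{iC}\ :\ \sum_C\lambda_{iC}\le1\ \ \forall i;\quad \sum_{i}\sum_{C\ni j}\lambda_{iC}\le1\ \ \forall j;\quad \lambda\ge0\Big\}.\tag{1}$$

It can be solved to within a factor $1-\epsilon$ in polynomial time [FGMS06, CG10]. Its *integrality gap* on a class of instances is the infimum of the ratio of the integral optimum to the LP optimum.

Both of our algorithms place the switch items first, using the dependent rounding of Gandhi et al. [GKPS06]. This step was used for MBA in [KMN⁺15]. We need the following form of it, which uses the convexity argument of pipage rounding [CCPV11].

**Lemma 1.1** *Let $x$ be a fractional matching between $A$ and $L$, and let $y_i=1-\sum_jx_{ij}$. One can sample in polynomial time a matching $M$ with $\Pr[ij\in M]=x_{ij}$ whose set $F$ of unmatched bins satisfies*
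$$\mathbb E\,g(F)\ge\mathbb E\,g(F^*)$$
*for every submodular $g:2^A\to\mathbb R$. Here $F^*$ contains each $i$ independently with probability $y_i$.*

**Proof:** Among the fractional edges, take a cycle if there is one, and a maximal path otherwise. Add and subtract a common amount on alternate edges until some edge becomes integral. Choose between the two directions at random so that the expected change is zero. Repeating this preserves feasibility and marginals, and ends in a matching.

A step changes $y$ only at the ends of a path. If both ends are bins, the path has even length, so the two changes are opposite. The multilinear extension of $g$ is linear in each coordinate and, by submodularity, convex in each direction $e_i-e_{i'}$. Hence its expected value at $y$ never decreases. $\square$

## 2 An LP rounding algorithm for switch instances

Let $\alpha=2\sqrt2-2$ for MBA and $\alpha=4/5$ for GAP.

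**Theorem 2.1** *For $0<\sigma\le1/2$, the integrality gap of LP (1) on switch instances of granularity $\sigma$ lies between $(1-2\sigma)\alpha$ and $\alpha$. The lower bound is attained in expectation by a polynomial-time rounding.*

Take a solution $\lambda$ of value $V$. We may assume that a configuration containing a switch item contains nothing else. For $j\in L$ put $x_{ij}=\lambda_{i\{j\}}$, and put $y_i=1-\sum_{j\in L}x_{ij}$. For a small item $j$, define $a_{ij}$ by

$$y_ia_{ij}=\sum_{C\ni j}\lambda_{iC}\,\min\Big(1,\ \frac{B_i}{\sum_{l\in C}s_{il}}\Big),$$

with $a_{ij}=0$ if $y_i=0$. The minimum equals $1$ in GAP. The configurations of $i$ without a switch item have total weight at most $y_i$. Therefore

$$0\le a_{ij}\le1,\qquad \sum_{j\notin L}s_{ij}a_{ij}\le B_i,\qquad \sum_iy_ia_{ij}\le1.\tag{2}$$

Moreover $V=V_L+V_S$, where $V_L=\sum_{i,\,j\in L}p_{ij}x_{ij}$ and $V_S=\sum_{i,\,j\notin L}p_{ij}y_ia_{ij}$.

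**Algorithm 1** SWITCH-LP

1. Place the switch items by Lemma 1.1.
2. In GAP only, let each bin independently discard its switch item with probability $1/5$.
3. Offer each small item $j$ to the free bins in decreasing order of $p_{ij}$. Bin $i$ takes a fraction $a_{ij}$, or whatever is left if that is less.
4. Round this fractional assignment by [ST93]. In each bin, keep the longest prefix that fits, in decreasing order of $p_{ij}/s_{ij}$.

The analysis rests on two inequalities about a single item. Write $\kappa=3-2\sqrt2\simeq0.1716$.

**Lemma 2.2** *Let $a_i,y_i\in[0,1]$ satisfy $\sum_ia_iy_i\le1$, and let $Z_i$ be independent $0/1$ variables.*

*(a) If $\Pr[Z_i=0]=1-y_i$, then $\mathbb E\min(1,\sum_ia_iZ_i)\ge\sum_ia_iy_i-\kappa\sum_ia_i$.*

*(b) If $\Pr[Z_i=0]=\frac45(1-y_i)$, then $\mathbb E\min(1,\sum_ia_iZ_i)\ge\frac45\sum_ia_iy_i$.*

**Proof:** Fix $y$. The left sides are concave in $a$ and the right sides are linear. So it suffices to consider a vertex of $\{a\in[0,1]^n:\sum a_iy_i\le1\}$, which has at most one fractional coordinate.

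Let $I=\{i:a_i=1\}$, $k=|I|$, $s=\sum_Iy_i$ and $P=\prod_I(1-y_i)$. Let $w$ be the value of $a_iy_i$ at the fractional coordinate, or $0$ if there is none. Then $0\le w\le1-s$ and $\sum a_i\ge k+w$. It is enough to show, for (a) and (b) respectively, that

$$1-P(1-w)\ge s+w-\kappa(k+w),\qquad 1-(\tfrac45)^kP(1-w)\ge\tfrac45(s+w).\tag{3}$$

Both are clear for $k=0$. For $k\ge1$ we may replace $P$ by its upper bound $(1-s/k)^k$. Both inequalities are affine in $w$, so we check the two endpoints.

At $w=1-s$ they read $Ps\le\kappa(k+1-s)$ and $(4/5)^kPs\le1/5$.

- For $k=1$, use $\kappa(2-s)-s(1-s)=(s-2+\sqrt2)^2$ and $s(1-s)\le1/4$.
- For $k=2$, both follow from $Ps\le8/27$.
- For $k\ge3$, both follow from $Ps\le se^{-s}\le1/e$.

At $w=0$, the left sides of (3) are concave in $s\in[0,1]$ and the right sides are affine. The case $s=0$ is clear, and $s=1$ is covered by the previous case. $\square$

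**Proof of Theorem 2.1:** If $F$ is the set of free bins, Step 3 earns

$$g(F)=\sum_{j\notin L}\int_0^\infty\min\Big(1,\sum_{i\in F:\ p_{ij}>t}a_{ij}\Big)\,dt,$$

which is submodular in $F$. By (2), Step 3 respects all capacities.

The rounding of [ST93] turns such a fractional assignment into an integral one with no smaller profit. It overloads each bin by at most the size of one item in its support, so loads are at most $(1+\sigma)B_i$. An overloaded bin keeps a densest prefix of size at least $(1-\sigma)B_i$. Thus Step 4 earns at least $(1-2\sigma)g(F)$.

For MBA, Lemma 1.1 and Lemma 2.2(a), applied for each $j$ and $t$, give
$$\mathbb E\,g(F)\ge V_S-\kappa\sum_{i,\,j\notin L}b_{ij}a_{ij}.$$
By (2), $V_L=\sum_i(1-y_i)B_i\ge\sum_{i,\,j\notin L}(1-y_i)b_{ij}a_{ij}$. Hence $\sum_{i,\,j\notin L}b_{ij}a_{ij}\le V$, and $V_L+\mathbb E\,g(F)\ge(1-\kappa)V=\alpha V$.

For GAP, the switch items earn $\frac45V_L$ in expectation. Let $D$ be the set of bins whose coin in Step 2 says to discard. The function $F\mapsto\mathbb E_D\,g(F\cup D)$ is submodular. So Lemma 1.1 and Lemma 2.2(b) show that Step 3 earns at least $\frac45V_S$ in expectation. This proves the lower bounds.

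The upper bounds are the values known from [KMN⁺15] and [FV06]. We check that they occur at every granularity.

*MBA.* Take $q$ agents of budget $1$ and $r<q$ switch items wanted by all of them. Let $p=r/q$, and let $N$ be a large multiple of $q$. Each agent has a private companion of budget $p$. The two share $N$ small items, on which both bid $1/N$.

In the LP, each of the $q$ agents takes each switch item with weight $1/q$, and all its small items with weight $1-p$. Each companion takes a uniformly random set of $pN$ of its items. The value is $q(1+p)$. Integrally, a pair earns at most $1+p$ with a switch item and at most $1$ without. The ratio is therefore at most $(1+p^2)/(1+p)$, which tends to $2\sqrt2-2$ as $p\to\sqrt2-1$.

*GAP.* Use the same instance with $q=2$ and $r=1$, but give the switch item profit $1/2$. The LP earns $5/2$, and every integral solution earns at most $2$. $\square$

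## 3 A semidefinite algorithm for roomy instances

**Theorem 3.1** *For every $\epsilon>0$, there is a randomized polynomial-time algorithm for roomy switch instances of GAP whose expected profit is at least $5/6-\epsilon$ times the optimum.*

**Remark 3.2** *LP (1) cannot certify this factor. Take $n$ bins and $n/2$ switch items of profit $c/n$ accepted everywhere. Give each pair of bins a shared small item of profit $1/\binom n2$, with sizes that make the instance roomy. The LP earns $1+c/2$. Putting switch items in a fraction $u$ of the bins earns at most $1-u^2+cu+o(1)\le1+c^2/4+o(1)$. For $c=2\sqrt2-2$ the ratio is at most $2\sqrt2-2+o(1)<5/6$.*

In a roomy instance, each small item can go to the free bin where it is most profitable. Splitting its profit into layers, we can write the total profit of small items as $\sum_T\omega_T\mathbf 1[T\cap F\ne\emptyset]$. Here $\omega_T\ge0$, and $T$ ranges over the polynomially many nonempty sets of the form $\{i: i\text{ accepts }j,\ p_{ij}>t\}$. Call these sets *clauses*.

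We maximize $\sum_{i,\,j\in L}p_{ij}x_{ij}+\sum_T\omega_Tz_T$. The variables are a fractional matching $x$ on accepted pairs, with $y_i=1-\sum_jx_{ij}$, a symmetric matrix $Y$, and numbers $z_T\in[0,1]$. The constraints are

$$Y_{ii}=y_i,\qquad Y-yy^{\mathsf T}\succeq0,\qquad \max(0,y_i+y_{i'}-1)\le Y_{ii'}\le\min(y_i,y_{i'}),\tag{4}$$

$$z_T\le\sum_{i'\in T}y_{i'}-\sum_{i'\in T\setminus\{i\}}Y_{ii'}\qquad\forall T,\ \forall i\in T.\tag{5}$$

This is a semidefinite program. It is a relaxation: let $y$ indicate the free bins, let $Y=yy^{\mathsf T}$, and let $z_T$ indicate that $T$ contains a free bin. As is customary, we analyze an exact solution and exact Gaussian samples. Finite precision accounts for the $\epsilon$.

Call a bin *light* if $y_i<1/4$ and *heavy* if $1/4\le y_i<1$. For heavy bins put
$$r_{ii'}=\frac{Y_{ii'}-y_iy_{i'}}{\sqrt{y_i(1-y_i)\,y_{i'}(1-y_{i'})}}.$$
Let $\theta\simeq0.967$ be the point that a standard Gaussian exceeds with probability $1/6$. We use Gaussian threshold rounding, in the style of [GW95, KMS98], but only to choose which switch items to discard.

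**Algorithm 2** SWITCH-SDP

1. Solve the relaxation and place the switch items by Lemma 1.1.
2. Independently of Step 1, draw jointly Gaussian variables $G_i$ for the heavy bins, with mean $0$, variance $1$ and correlations $r_{ii'}$. Put a heavy bin in $D$ if $G_i>\theta$. Put each light bin in $D$ independently with probability $1/6$.
3. Discard the switch items held by bins in $D$. Give each small item to its best free bin.

The switch items earn $\frac56\sum p_{ij}x_{ij}$ in expectation. So Theorem 3.1 follows from the next lemma.

**Lemma 3.3** *Each clause $T$ contains a free bin with probability at least $\frac56z_T$.*

We first bound the chance that two heavy bins both lie in $D$. Let $\Gamma(r)$ be the probability that two standard Gaussians of correlation $r$ both exceed $\theta$.

**Claim 3.4** *For $r\le0$, $\Gamma(r)\le(1+r)/36$. For distinct heavy bins, $\Gamma(r_{ii'})\le\frac1{54}+\frac{16}{27}Y_{ii'}$.*

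**Proof:** By Plackett's identity [Pla54], $\Gamma'(r)=e^{-\theta^2/(1+r)}/(2\pi\sqrt{1-r^2})$. The logarithmic derivative of $\Gamma'$ is
$$\frac{\theta^2(1-r)+r(1+r)}{(1+r)^2(1-r)},$$
which is positive because $\theta^2>1/4$. So $\Gamma$ is increasing and convex. Also $\Gamma(-1)=0$, $\Gamma(0)=1/36$ and $\Gamma(1)=1/6$. This gives the first bound, and in particular $\Gamma(-1/3)\le1/54$.

The second bound is trivial if $Y_{ii'}\ge1/4$. Otherwise, regard $r_{ii'}$ as an affine function of $Y_{ii'}$, and say $1/4\le y_i\le y_{i'}$. Its value at $0$ is at most $-1/3$. Its value at $1/4$ is at most $1$, because
$$\tfrac14-y_iy_{i'}\le y_i(1-y_{i'})\le\sqrt{y_i(1-y_i)y_{i'}(1-y_{i'})}.$$
Convexity now gives $\Gamma(r_{ii'})\le(1-4Y_{ii'})/54+4Y_{ii'}/6$. $\square$

**Proof of Lemma 3.3:** A bin with $y_i=1$ is always free, so assume $T$ has none. Let $H$ be the set of heavy bins of $T$, and $k=|H|$. Let $T$ have $m$ light bins, whose $y_i$ sum to $s$. Put

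$$P=\prod_{i\in H}(1-y_i),\qquad N=\Pr[H\cap D=\emptyset],\qquad f=\prod_{i\in T\setminus H}\tfrac56(1-y_i).$$

Apply Lemma 1.1 to $g(F)=\mathbf 1[T\cap F\neq\emptyset]$. It shows that $T$ has no free bin with probability at most $PNf$.

Let $\gamma=15/8$. The function $\frac56(1-y)e^{\gamma y}$ increases on $[0,1/4]$ and is below $1$ at $1/4$. Hence $f\le e^{-\gamma s}$.

If $k=0$, then $z_T\le\min(1,s)$. Since $e^{-\gamma}<1/6$, convexity gives $e^{-\gamma s}\le1-\frac56\min(1,s)$, as required.

Now let $k\ge1$, and define
$$S=\sum_{i\in H}y_i,\qquad t=\frac2k\sum_{\{i,i'\}\subseteq H}Y_{ii'},\qquad w=\max(0,\,1-S+t),$$
where the middle sum is over pairs of distinct bins. By (4), $t\le S-S/k$, so $w\le3/4$. Averaging (5) over $i\in H$ gives $z_T\le\min(1,1-w+s)$. It therefore suffices to prove

$$PNf\le\tfrac16+\tfrac56\max(0,w-s).\tag{6}$$

By convexity, $e^{\gamma v}\le1+5v$ on $[0,3/4]$. So (6) follows whenever

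$$PN\le e^{\gamma w}/6.\tag{7}$$

*Case 1: $k=1$, or $k=2$ with $r_{12}\ge0$.* For $k=1$ we have $w=P$. For $k=2$, writing $H=\{1,2\}$, we have $w-P=Y_{12}-y_1y_2\ge0$. Thus $PN\le\frac56w$. Since $e^{\gamma w}\ge e\gamma w\ge5w$, (7) holds.

*Case 2: $k=2$ with $r_{12}<0$.* The denominator of $r_{12}$ is at most $1/4$, so $r_{12}\le-4(P-w)$. By Claim 3.4,
$$N=\tfrac23+\Gamma(r_{12})\le\frac{25-4(P-w)}{36}.$$
Since $Y_{12}\ge0$, the two factors of $P$ sum to at most $1+w$, and so $P\le(1+w)^2/4$. The resulting bound on $PN$ increases with $P$, whence
$$PN\le u(w):=\frac{(1+w)^2\,\big(25-(1-w)^2\big)}{144}.$$

We prove (6) with $u(w)$ in place of $PN$. If $s>w$, lowering the light $y_i$ until $s=w$ increases $f$ and leaves the right side unchanged. So assume $s\le w$. As $u'\le5/6$ on $[0,1]$ and $f\le1$, it remains to show $u(s)f\le1/6$.

- If $m=0$, then $u(0)=1/6$.
- If $m=1$, then $s\le1/4$ and $(1+s)^2(1-s)\le75/64$. So $u(s)f\le\frac56\cdot\frac{75}{64}\cdot\frac{24.5}{144}<\frac16$.
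- If $m=2$, then $f\le\frac{25}{36}(1-s/2)^2$ and $(1+s)(1-s/2)\le9/8$. So $u(s)f\le\frac{25}{144}\cdot\frac{25}{36}\cdot\frac{81}{64}<\frac16$.
- If $m\ge3$, then $f\le(5/6)^3e^{-s}$ and $(1+s)^2e^{-s}\le4/e$. So $u(s)f\le\frac{25}{144}\cdot\frac{125}{216}\cdot\frac4e<\frac16$.

*Case 3: $k\ge3$.* We prove (7). By the AM–GM inequality and $S-1\ge t-w$,

$$P\le\Big(1-\frac Sk\Big)^k\le\Big(1-\frac1k\Big)^ke^{-\frac{k}{k-1}(S-1)}\le\Big(1-\frac1k\Big)^ke^{-\frac{k}{k-1}t}\,e^{\gamma w}.\tag{8}$$

The average of $Y_{ii'}$ over pairs in $H$ is $t/(k-1)$. Apply the second Bonferroni inequality to a random $\ell$-subset of $H$. With Claim 3.4 this gives, for $\ell\le k$,

$$N\le1-\frac\ell6+\binom\ell2\Big(\frac1{54}+\frac{16\,t}{27(k-1)}\Big).\tag{9}$$

- If $k=3$, then $N\le\frac59+\frac89t$. The product $e^{-3t/2}(\frac59+\frac89t)$ is largest at $t=1/24$. So $PNe^{-\gamma w}\le\frac8{27}\cdot\frac{16}{27}e^{-1/16}<0.165$.
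- If $k=4$, then $N\le\min(\frac49+\frac{32}{27}t,\ \frac59+\frac{16}{27}t)$. Both expressions equal $2/3$ at $t=3/16$. After multiplication by $e^{-4t/3}$, the first increases up to that point and the second decreases. So $PNe^{-\gamma w}\le\frac{81}{256}\cdot\frac23e^{-1/4}<0.165$.
- If $k=5$, put $\xi=S-1\ge1/4$. Taking $\ell=3$ gives $N\le\frac59+\frac49(\xi+w)$. Also $P\le(4/5)^5e^{-5\xi/4}$. The product decreases in $\xi$, so $PN\le0.16\,(1+2w/3)$.
- If $k\ge6$, then $PN\le(3/4)^6\cdot\frac56<0.15$.

Each of these bounds implies (7). $\square$

## 4 Inapproximability of GAP

**Theorem 4.1** *Assume the UGC. For every $\epsilon>0$, it is NP-hard to approximate GAP to a factor $5/6+\epsilon$. This holds for roomy switch instances with equal capacities, in which an item has the same size and profit in all bins that accept it.*

A *unique game* is a bipartite graph $(W,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(w,v)$ if $\pi_e(\ell(v))=\ell(w)$. We use the conjecture in its standard form with regular sides.

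**Conjecture 4.2** [Kho02] *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases for a unique game that is regular on each side. YES: some labeling satisfies a $1-\eta$ fraction of the edges. NO: no labeling satisfies more than an $\eta$ fraction.*

Here is the idea. Small items will be shared by nearly opposite points of a hypercube, as in the Max-Cut test of [KKMO07]. If switch items could go anywhere, one could put them on a halfspace and save nearly all the small items. We prevent this by letting a switch item travel along only one edge of the cube. A dictator can still collect every switch item, since every point is within one step of its half of the cube. A majority function cannot.

Fix a small $\delta>0$ with $1/\delta$ an integer. Call the elements of $\Omega=V\times\{\pm1\}^R$ *sites*, and write $(x\circ\pi)_a=x_{\pi(a)}$. Consider the following experiment.

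> Pick $w\in W$ and two independent edges $e=(w,v)$ and $e'=(w,v')$ uniformly. Pick $x\in\{\pm1\}^R$ uniformly. Independently for each coordinate, set $x'_a=x_a$ with probability $\delta$ and $x'_a=-x_a$ otherwise. Output the sites $(v,x\circ\pi_e)$ and $(v',x'\circ\pi_{e'})$.

Each output site is uniform on $\Omega$. The experiment can be realized on polynomially many equally likely outcomes. The GAP instance is as follows.

- Each site has two bins. All bins have capacity $1$.
- Each site $(v,x)$ has one switch item, of size $1$ and profit $1/(2|\Omega|)$. It is accepted by the bins at the sites $(v,\tilde x)$ with $\tilde x$ at Hamming distance at most one from $x$.
- For each outcome, and each of the four ways to choose one bin at each output site, there is a small item accepted by just the chosen bins. The small items have equal profits summing to $1$, and equal sizes summing to at most $1$.

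The instance is roomy. Given a placement of switch items, let $u_v(x)\in\{0,\frac12,1\}$ be the fraction of the bins at $(v,x)$ that hold one.

For any family of functions $(g_v)_{v\in V}$, write $g_w(x)=\mathbb E_{e=(w,v)}\,g_v(x\circ\pi_e)$. Put $\mathcal B(f,g)=\mathbb E\,f(x)g(x')$, with $x,x'$ as in the experiment. A small item can be placed exactly when one of its bins is free. So the best profit for the given placement is

$$1+\mathbb E_w\big[\,\mathbb E\,u_w-\mathcal B(u_w,u_w)\,\big].\tag{10}$$

**Lemma 4.3** *In the YES case the optimum is at least $3/2-\delta/2-2\eta$.*

**Proof:** Move the switch item of $(v,x)$ to the site obtained by setting coordinate $\ell(v)$ to $+1$. Each such site receives exactly two items. Thus $u_v(x)=\mathbf 1[x_{\ell(v)}=1]$ and $\mathbb E\,u_w=1/2$.

With probability at least $1-2\eta$, both edges in the experiment are satisfied. In that event both sites are occupied only if $x_{\ell(w)}=x'_{\ell(w)}=1$, which has probability $\delta/2$. Now apply (10). $\square$

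For soundness we use Fourier analysis on the cube; see [O'D14]. Let $f^{\le d}$ be the part of $f$ of degree at most $d$. Let $x^{\oplus a}$ be $x$ with coordinate $a$ flipped. Put
$$D_af(x)=\tfrac12\big(f(x)-f(x^{\oplus a})\big),\qquad \mathrm{Inf}_a^{\le d}(f)=\|D_af^{\le d}\|_2^2.$$
If $|f|\le1$, these influences are each at most $1$ and sum to at most $d$. Bonami's inequality states that $\mathbb E\,\psi^4\le9^d(\mathbb E\,\psi^2)^2$ for every $\psi$ of degree at most $d$.

Fix a placement. Let $h_v(x)=\frac12$ if the switch item of $(v,x)$ is placed somewhere, and $h_v(x)=0$ otherwise. So $h_v$ records where the items start and $u_v$ records where they end. Put $f_v=u_v-h_v$, so that $|f_v|\le1$. The next lemma says that, without an influential coordinate, moving items one step barely changes the low-degree part of their distribution.

**Lemma 4.4** *Let $w\in W$. If $\mathrm{Inf}^{\le d}_a(f_w)\le\tau$ for all $a$, then $\|f_w^{\le d}\|_2^2\le(9^d\,d\,\tau)^{1/4}$.*

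**Proof:** Let $m_v(x)$ be the point to which the switch item of $(v,x)$ is moved, with $m_v(x)=x$ if it is unplaced. For every $\psi$ of degree at most $d$,

$$\begin{aligned}\langle f_v,\psi\rangle&=\mathbb E_x\,h_v(x)\big(\psi(m_v(x))-\psi(x)\big)\\&\le\mathbb E_x\max_a|D_a\psi(x)|\le\Big(\sum_a\mathbb E\,(D_a\psi)^4\Big)^{1/4}\le\Big(9^d\sum_a\|D_a\psi\|_2^4\Big)^{1/4}.\end{aligned}$$

The last expression is unchanged when the coordinates of $\psi$ are permuted. Averaging over the edges at $w$, it also bounds $\langle f_w,\psi\rangle$. Take $\psi=f_w^{\le d}$, for which $\sum_a\|D_a\psi\|_2^4\le\tau d$. $\square$

**Lemma 4.5** *If $\eta$ is small enough in terms of $\delta$, then in the NO case the optimum is at most $5/4+6\delta$.*

**Proof:** Choose $d$ with $(1-2\delta)^d\le\delta$. Then choose $\tau>0$ with $(9^dd\tau)^{1/4}\le\delta^2$, and let $\eta<\delta\tau^2/(4d)$. Call $w$ *influential* if $\mathrm{Inf}_a^{\le d}(f_w)>\tau$ for some $a$.

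Suppose $w$ is not influential. By Lemma 4.4, $\|f_w^{\le d}\|_2\le\delta$, and in particular $|\mathbb E f_w|\le\delta$. We have
$$\mathcal B(f,g)=\sum_{J\subseteq[R]}(2\delta-1)^{|J|}\hat f(J)\hat g(J).$$
Splitting this sum at degree $d$ and applying Cauchy–Schwarz gives $|\mathcal B(f_w,g)|\le2\delta$ whenever $|g|\le1$. Since $\mathcal B(u_w,u_w)-\mathcal B(h_w,h_w)=\mathcal B(f_w,u_w)+\mathcal B(f_w,h_w)$, we get

$$\mathbb E\,u_w-\mathcal B(u_w,u_w)\le\mathbb E\,h_w-\mathcal B(h_w,h_w)+5\delta.$$

As $h_w\le1/2$ everywhere,

$$\mathbb E\,h_w-\mathcal B(h_w,h_w)=\tfrac14-\mathbb E\big[(\tfrac12-h_w(x))(\tfrac12-h_w(x'))\big]\le\tfrac14.$$

So the bracket in (10) is at most $1/4+5\delta$ for such a $w$. For an influential $w$ it is at most $1$. It remains to show that at most a $\delta$ fraction of $W$ is influential, which we do by the decoding of [KKMO07].

Label each influential $w$ with a coordinate $a$ that witnesses this. Influence is convex, so
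$$\mathbb E_{e=(w,v)}\,\mathrm{Inf}^{\le d}_{\pi_e^{-1}(a)}(f_v)>\tau.$$
Hence at least a $\tau/2$ fraction of the edges at $w$ have $\mathrm{Inf}^{\le d}_{\pi_e^{-1}(a)}(f_v)\ge\tau/2$. Each $f_v$ has at most $2d/\tau$ coordinates with influence this large. Label $v$ with a random one of them, if there is any.

If more than a $\delta$ fraction of $W$ were influential, this labeling would satisfy an expected fraction at least $\delta\tau^2/(4d)>\eta$ of the edges. That contradicts the NO case. $\square$

Take $\delta$ small and then $\eta$ small. The ratio of the bounds in Lemmas 4.5 and 4.3 approaches $(5/4)/(3/2)=5/6$. This proves Theorem 4.1.

## 5 Discussion

Under the UGC, GAP cannot be approximated beyond $5/6$, and this is the exact threshold for roomy switch instances. The algorithm and the reduction are tight on the same object: a small item shared by two bins, exactly one of which should be free. Rounding the switch items blocks both bins with probability up to $1/4$. Discarding one switch item in six, never from both bins at once, lowers this to $1/6$.

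We have not determined the approximability of general GAP or MBA, nor the integrality gap of the configuration LP on general instances. Our algorithms need the items to be divided into switch items and small items in the same way for all bins. Two obstacles to removing this restriction remain:

- An item may be large for one bin and small for another.
- Items of intermediate size cause a loss in Step 4 of Algorithm 1.

A more modest question concerns GAP switch instances of vanishing granularity that are not roomy. Under the UGC, our results place their threshold between $4/5$ and $5/6$. It would also be interesting to prove Theorem 4.1 without the UGC.

## References

- [CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.
- [CG10] D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM Journal on Computing*, 39(6), 2010.
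- [CK05] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3), 2005.
- [FGMS06] L. Fleischer, M. X. Goemans, V. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. *Proceedings of SODA*, 2006.
- [FV06] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. *Proceedings of FOCS*, 2006.
- [GKPS06] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3), 2006.
- [GW95] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.
- [Kal16] C. Kalaitzis. An improved approximation guarantee for the maximum budgeted allocation problem. *Proceedings of SODA*, 2016. arXiv:1511.09293.
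- [Kho02] S. Khot. On the power of unique 2-prover 1-round games. *Proceedings of STOC*, 2002.
- [KKMO07] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.
- [KMN⁺15] C. Kalaitzis, A. Mądry, A. Newman, L. Poláček, and O. Svensson. On the configuration LP for maximum budgeted allocation. *Mathematical Programming*, 154, 2015. arXiv:1403.7519.
- [KMS98] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45(2), 1998.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Pla54] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.
- [Sri08] A. Srinivasan. Budgeted allocations in the full-information setting. *Proceedings of APPROX*, 2008.
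- [ST93] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 1993.
- [Vis26] V. Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.
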